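# Hemivariational inequalities in $L^2$ with Lipschitz integrands: the smallness condition and the limits of Ekeland's principle

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quasi-hemivariational inequality; Ekeland variational principle; Smallness condition; Approximate solution; Hammerstein equation; Nonlinear Riemann–Hilbert problem

**Abstract.** We determine the nonconvex laws for which quasi-hemivariational inequalities in $L^2$ can be solved without compactness. Let $j$ be a Lipschitz integrand whose Clarke gradient is single-valued almost everywhere. We prove that the problem is solvable for every continuous operator which is strongly monotone with constant $\alpha$, every continuous coefficient with values in $[0,1]$ and every load if and only if $j+\frac{\alpha}{2}|\cdot|^2$ is convex. When this condition fails, there is a coercive linear operator for which not even approximate solutions in the sense of Ekeland exist. The proof starts from an explicit Riemann–Hilbert problem for three holomorphic functions, with a bounded nonlinearity, which has no approximate solutions. For coercive convolution operators on the circle satisfying a sign condition, we prove approximate solvability for every Lipschitz integrand.

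## 1. Introduction

Ekeland's variational principle [1] trades compactness for an arbitrarily small error: a lower semicontinuous function which is bounded below on a complete metric space has points of arbitrarily small slope. An equilibrium problem asks for a point $x^*$ of a set $X$ such that
$$\Phi(x^*,y)\ge 0\quad\text{for all } y\in X. \tag{EP}$$
The principle was carried over to (EP) by Oettli and Théra [2] and by Bianchi, Kassay and Pini [3], for bifunctions satisfying a triangle inequality. This hypothesis was later relaxed to cyclic antimonotonicity, see [4,5].

Alleche and Rădulescu [6] extended the existence results of [3] to Banach spaces. They then proposed to apply the principle to quasi-hemivariational inequalities on a space embedded continuously, but not necessarily compactly, in $L^p$. Since the triangle inequality is hard to verify there, they asked for conditions on the data under which a fixed point theorem of Caristi type applies. Behind this proposal lies a basic question. *When compactness is missing, which nonconvex laws lead to coercive problems that are solvable, at least approximately?*

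The standard existence theorems use one of three hypotheses. The first is compactness of the embedding [7,8]. The second is that the operator has a potential, so that there is an energy to minimize. The third is the *smallness condition*: the integrand $j$ becomes convex after adding $\frac{\alpha_j}{2}|\cdot|^2$, where $\alpha_j$ is less than the strong monotonicity constant $\alpha$ of the operator [9,10]. Simple examples show that uniqueness is lost without smallness. They say nothing about existence, since coercive problems in finite dimension are solvable for every Lipschitz $j$.

In this paper, we answer the question in $L^2$, for Lipschitz integrands whose Clarke gradient is single-valued almost everywhere. The problem is solvable for all continuous operators with strong monotonicity constant $\alpha$ exactly when the smallness condition holds, the limiting case $\alpha_j=\alpha$ included (Theorem 5.1). For *each* integrand of this class which violates the condition, we construct a coercive linear operator and an open ball of loads for which there is no solution. The operator comes from a system of singular integral equations with constant coefficients on the circle. We also obtain a converse to the monotonicity method for Hammerstein equations, for which see [11].

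Lipschitz mappings without approximate fixed points are known to exist on noncompact bounded closed convex sets, by work of Benyamini, Lin and Sternfeld [12,13]. Those constructions choose a nonlocal nonlinearity freely, whereas our nonlinearity is prescribed and acts pointwise. Closer in spirit is the Bayesian game without approximate equilibria of Simon and Tomkowicz [14], which relies on a nonamenable semigroup. Our obstruction comes from Jensen's inequality and Rouché's theorem. It is a Riemann–Hilbert problem $\operatorname{Re}w=g(z,\operatorname{Im}w)$ in $\mathbb C^3$, with $g$ bounded and smooth. For one unknown function, such problems have a global existence theory [15,16]. In several variables, compact boundary conditions without holomorphic solutions were found by Helton and Merino [17] and by Alexander [18]. We know of no earlier example in which the boundary condition is the graph of a bounded function and approximate solutions are excluded.

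Section 3 contains this example, and Section 4 reproduces it by means of a prescribed integrand. In Section 5, we prove the characterization, give a class of operators for which no smallness is needed, and return to the proposal of [6].

## 2. Notations and preliminaries

We first recall the part of Ekeland's principle for equilibrium problems that concerns us, see [6, Theorem 2.2].

**Theorem 2.1.** *Let $(X,d)$ be a nonempty complete metric space. Suppose that $\Phi:X\times X\to\mathbb R$ vanishes on the diagonal, satisfies the triangle inequality, and is bounded below and lower semicontinuous in its second variable. Then, for every $\varepsilon>0$, there is $x^*\in X$ such that $\Phi(x^*,y)\ge-\varepsilon d(x^*,y)$ for all $y\in X$.*

Let $\Omega$ be a bounded Euclidean domain, or the unit circle $\mathbb T$ with its normalized arc length. Put $E=L^2(\Omega;\mathbb R^m)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for scalar products and norms in $L^2$, and $\|\cdot\|_1$ for the norm in $L^1$. Matrices carry the operator norm, and functions of a real variable act on vectors componentwise. For $\alpha>0$, an operator $A:E\to E$ is *$\alpha$-strongly monotone* if
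$$\langle Au-Av,u-v\rangle\ge\alpha\|u-v\|^2\quad\forall u,v\in E.$$

Let $j:\mathbb R^m\to\mathbb R$ be Lipschitz with constant $L$, and put $J(u)=\int_\Omega j(u)$. We denote by $J^0$ and $\partial J$ the Clarke directional derivative and gradient. The function $J^0$ is upper semicontinuous, and $J^0(u;\cdot)$ is the support function of the weakly compact convex set $\partial J(u)$. Moreover,
$$\zeta\in\partial J(u)\ \Longrightarrow\ \zeta(x)\in\partial j(u(x))\quad\text{for a.e. }x, \tag{2.1}$$
see [19, Section 2.1 and Theorem 2.7.5].

We call $j$ *essentially smooth* if $\partial j(\xi)$ is a singleton for almost every $\xi$. This holds if $j$ is $C^1$ outside a closed null set, if $j$ or $-j$ is Clarke regular, or if $j$ is a difference of convex functions.

Given $h:E\to[0,1]$ and $f\in E$, the quasi-hemivariational inequality consists in finding $u\in E$ such that
$$\langle Au-f,v\rangle+h(u)J^0(u;v)\ge0\quad\forall v\in E. \tag{QHVI}$$
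This is the problem of [6] with the identity as embedding and a constant right-hand side. For $h\equiv1$ it is a hemivariational inequality.

In accordance with Theorem 2.1, we call $u$ an *$\varepsilon$-solution* if the left-hand side of (QHVI) is at least $-\varepsilon\|v\|$ for all $v$. By separation, this means that
$$\|Au+h(u)\zeta-f\|\le\varepsilon\quad\text{for some }\zeta\in\partial J(u). \tag{2.2}$$
The problem is *approximately solvable* if it has an $\varepsilon$-solution for every $\varepsilon>0$.

We shall use the following elementary observation. If a function $\mathcal R$ on a normed space satisfies, for some positive constants $\delta_0,c,M$,
$$\mathcal R(u)\ge\delta_0\quad\text{and}\quad \mathcal R(u)\ge c\|u\|-M\quad\forall u, \tag{2.3}$$
then $\mathcal R(u)\ge\delta(1+\|u\|)$ for some $\delta>0$ and all $u$.

Finally, $z$ denotes the variable on $\mathbb T$, and $H$ is the Hilbert transform, defined by $Hz^k=-i\operatorname{sgn}(k)z^k$. It preserves real functions, is skew-adjoint, and has norm one on $L^2$. It acts componentwise on vector functions. Elements of the Hardy space $\mathcal H^2$ of the unit disc are identified with their boundary values. We need the following classical facts, see [20].

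- **(H1)** If $p\in L^2$ is real, then $p+iHp\in\mathcal H^2$ and its value at $0$ is real. If $w\in\mathcal H^2$ and $w(0)=0$, then $H\operatorname{Re}w=\operatorname{Im}w$ and $H\operatorname{Im}w=-\operatorname{Re}w$.
- **(H2)** If $\varphi$ is real and bounded, then $S=\exp(\varphi+iH\varphi)$ and $1/S$ are bounded and holomorphic in the disc.
- **(H3)** If $w\in\mathcal H^2$, then $\log|w(0)|\le\int_{\mathbb T}\log|w|$, and $|w(\xi)|\le\|w\|_1/(1-|\xi|)$ for $|\xi|<1$.

## 3. Nonexistence results for nonlinear singular integral equations

If $K$ is a compact linear operator and $g$ is bounded and continuous, the equation $U=g(z,KU)$ is solvable by Schauder's theorem. The next result shows that for $K=H$ even approximate solutions may be missing. Its proof uses division by an outer function, a standard device in the theory of Hardy spaces.

**Theorem 3.1.** *There exist a bounded $C^\infty$ mapping $g:\mathbb T\times\mathbb R^3\to\mathbb R^3$, with bounded derivatives of every order, and $\delta>0$ such that*
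$$\|U-g(z,HU)\|\ge\delta(1+\|U\|)\quad\forall U\in L^2(\mathbb T;\mathbb R^3).$$
*In particular, the Riemann–Hilbert problem*
$$\operatorname{Re}w=g(z,\operatorname{Im}w)\ \text{ on }\mathbb T,\qquad \operatorname{Im}w(0)=0,$$
*has no solution $w\in(\mathcal H^2)^3$.*

**Proof.** It suffices to find a bounded Lipschitz $g$ with $\inf_U\|U-g(z,HU)\|>0$. Indeed, mollification changes such a $g$ by an arbitrarily small amount in the uniform norm, and then (2.3) applies.

Put $\nu=1/10$ and $\eta=e^{-100}$. For $t\in\mathbb R$, $v\in\mathbb C$ and $q\in\mathbb R^3$, define
$$\chi(t)=\max\{-1,\min\{t,1\}\},\qquad V(q)=\nu-q_2+i\chi(q_1),$$
$$\pi(v)=\frac{v}{\max\{|v|,\eta\}},\qquad \ell(v)=\log\max\{\eta,\min\{|v|,1/\eta\}\}.$$
The functions $\chi,\pi,\ell$ are bounded and Lipschitz. Hence so is
$$g(z,q)=\Big(\operatorname{Re}\big(z\,\pi(V(q))\,e^{-iq_3}\big),\ \chi(q_1),\ \ell(V(q))\Big).$$

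Suppose that $\|U-g(z,HU)\|\to0$ along a sequence of functions $U=(U_1,U_2,U_3)$. We omit the index and write $o(1)$ for numbers tending to zero and for functions tending to zero in $L^2$. Set
$$p=\chi(HU_1),\qquad v=\nu-Hp+ip,\qquad \varphi=\ell(v),\qquad S=e^{\varphi+iH\varphi},\qquad W=v/S.$$
Since $v=\nu+i(p+iHp)$, facts (H1) and (H2) give
$$v,W\in\mathcal H^2,\qquad \operatorname{Re}v(0)=\nu,\qquad \|v\|\le\nu+\sqrt2<2.$$
The function $S$ has no zero in the disc. We shall contradict this.

*Step 1: $v$ is close to $\nu+zW$.* The second component of the equation gives $U_2=p+o(1)$, so that $V(HU)=v+o(1)$. The third then gives $U_3=\varphi+o(1)$, and the first gives
$$U_1=\operatorname{Re}(zW_0)+o(1),\qquad\text{where } W_0=\pi(v)e^{-iH\varphi}.$$
We have $W=W_0$ where $|v|\le1/\eta$, and $|W-W_0|=\eta|v|-1$ elsewhere. Thus $\|W-W_0\|\le2\eta$.

The function $zW$ belongs to $\mathcal H^2$ and vanishes at $0$. By (H1),
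$$\|HU_1-\operatorname{Im}(zW)\|\le2\eta+o(1),\qquad\text{so}\qquad \|HU_1-\operatorname{Im}(zW_0)\|\le4\eta+o(1).$$
Since $|W_0|\le1$, the $1$-Lipschitz function $\chi$ leaves $\operatorname{Im}(zW_0)$ unchanged. It follows that $\|p-\operatorname{Im}(zW)\|\le6\eta+o(1)$. By (H1) again, the function $r=v-\nu-zW$ equals $(iI-H)(p-\operatorname{Im}(zW))$. As $v=SW$, we conclude that
$$(S-z)W=\nu+r,\qquad \|r\|\le12\eta+o(1). \tag{3.1}$$

*Step 2: the set $Z=\{|v|<\eta\}$ has small measure.* By (H3),
$$-\log10\le\log|v(0)|\le\int_{\mathbb T}\log|v|\le-100|Z|+\|v\|_1\le-100|Z|+2.$$
Therefore $|Z|<0.044$.

*Step 3: $S$ has a zero.* Outside $Z$ we have $|W|\ge1$, so $|S-z|\le\nu+|r|$ by (3.1). On $Z$ we have $|S|=\eta$, so $|S-z|\le2$. Far enough along the sequence,
$$\|S-z\|_1\le\nu+\|r\|+2|Z|<\tfrac15.$$
By (H3), $|S(\xi)-\xi|\le\frac25<|\xi|$ on the circle $|\xi|=\frac12$. Rouché's theorem gives a zero of $S$ inside this circle, a contradiction. □

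We now replace $g$ by copies of one scalar function. The following lemma is a weighted form of the approximation theorems of Cybenko [21] and Hornik [22], and we use their duality argument. A function on $\mathbb T$ is called *affine* if it is an affine function of $(\operatorname{Re}z,\operatorname{Im}z)$.

**Lemma 3.2.** *Let $k\ge3$ be odd, let $\sigma(t)=t^{1/k}$ be the real $k$-th root, and let $g:\mathbb T\times\mathbb R^3\to\mathbb R^3$ be bounded and continuous. For every $\varepsilon>0$, there exist $d\ge1$, matrices $C\in\mathbb R^{3\times d}$ and $D\in\mathbb R^{d\times3}$, and an affine $f_0:\mathbb T\to\mathbb R^d$ such that*
$$|g(z,q)-C\sigma(Dq+f_0(z))|\le\varepsilon(1+|q|)\quad\forall(z,q)\in\mathbb T\times\mathbb R^3.$$

**Proof.** Regard $Y=\mathbb T\times\mathbb R^3$ as a subset of $\mathbb R^5$, with points $y=(z,q)$. Consider the Banach space of continuous real functions $G$ on $Y$ such that $G/(1+|q|)$ vanishes at infinity, with norm $\sup|G|/(1+|q|)$. It contains the components of $g$ and the functions $y\mapsto\sigma(\theta\cdot y+t)$, where $\theta\in\mathbb R^5$ and $t\in\mathbb R$. It suffices to show that the latter span a dense subspace.

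A continuous linear functional annihilating them is given by a signed measure $\mu$ with $\int(1+|q|)\,d|\mu|<\infty$. The function
$$\sigma_2(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$$
is continuous, not identically zero, and $O(|t|^{1/k-2})$ at infinity. Hence it is integrable, and $\widehat{\sigma_2}(\tau)\ne0$ for some $\tau\ne0$. We have $\int\sigma_2(\theta\cdot y+t)\,d\mu(y)=0$ for all $\theta$ and $t$. Multiplying by $e^{-i\tau t}$ and integrating in $t$, we get
$$\widehat{\sigma_2}(\tau)\int e^{i\tau\theta\cdot y}\,d\mu(y)=0\quad\forall\theta\in\mathbb R^5.$$
Thus $\mu=0$, and the Hahn–Banach theorem gives the result. □

The next proposition reproduces Theorem 3.1 near a horizontal inflection point of a scalar function.

**Proposition 3.3.** *Let $\gamma:\mathbb R\to\mathbb R$ be bounded and continuous, let $\lambda>0$, and put $\psi(t)=\lambda t+\gamma(t)-\gamma(0)$. Suppose that:*

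1. *$\psi(t)\ne0$ for $t\ne0$;*
2. *$\psi(t)/t^k\to\kappa$ as $t\to0$, for some odd $k\ge3$ and some $\kappa>0$.*

*Then, for every $\beta\in(0,\lambda)$, there exist $d\ge1$, a real $d\times d$ matrix $b$ with $\|b\|\le\beta$, an affine $f:\mathbb T\to\mathbb R^d$ and $\delta>0$ such that*
$$\|\lambda s+bHs+\gamma(s)-f\|\ge\delta(1+\|s\|)\quad\forall s\in L^2(\mathbb T;\mathbb R^d).$$

**Proof.** Let $\sigma(t)=t^{1/k}$. By Theorem 3.1 and Lemma 3.2, there are $d,C,D,f_0$ and $\delta_1>0$ such that
$$\|U-C\sigma(DHU+f_0)\|\ge\delta_1(1+\|U\|)\quad\forall U\in L^2(\mathbb T;\mathbb R^3). \tag{3.2}$$
For $c>0$, put
$$\psi_c(t)=\frac{\psi(ct)}{\kappa c^k},\qquad \omega(c)=\sup_{t\in\mathbb R}\frac{|t-\sigma(\psi_c(t))|}{1+|\psi_c(t)|}.$$

We claim that $\omega(c)\to0$ as $c\to0$. Since $\psi(t)/t\to\lambda$ at infinity, the hypotheses give $\kappa_0>0$ such that $|\psi(t)|\ge\kappa\kappa_0\min\{|t|^k,|t|\}$ for all $t$. If $|t|\ge R\ge1$ and $c\le1/R$, then
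$$|\psi_c(t)|\ge\kappa_0R^{k-1}|t|\ge\kappa_0R^k.$$
For such $t$, the quotient defining $\omega(c)$ is at most $(\kappa_0R^{k-1})^{-1}+(\kappa_0R^k)^{1/k-1}$, which is small for large $R$. On $[-R,R]$, the functions $\psi_c$ converge uniformly to $t^k$ as $c\to0$. The claim follows.

Fix $c$ so small that
$$\kappa c^{k-1}\|DC\|\le\beta,\qquad \|C\|\,\omega(c)\big(\sqrt d+\|f_0\|+\|D\|\big)\le\delta_1/2.$$
Put $b=-\kappa c^{k-1}DC$ and $f=\gamma(0)(1,\dots,1)+\kappa c^kf_0$. Writing $s=cy$ and $U=Cy$, we have
$$\lambda s+bHs+\gamma(s)-f=\kappa c^kr,\qquad\text{where } r=\psi_c(y)-DHU-f_0.$$

Suppose that $\|r\|\to0$ along a sequence. Since $\sigma$ is globally Hölder continuous and $\mathbb T$ has finite measure,
$$\|\sigma(\psi_c(y))-\sigma(DHU+f_0)\|\to0.$$
By the definition of $\omega(c)$,
$$\|y-\sigma(\psi_c(y))\|\le\omega(c)\big(\sqrt d+\|D\|\|U\|+\|f_0\|+\|r\|\big).$$
Together, these estimates give
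$$\|U-C\sigma(DHU+f_0)\|\le\tfrac12\delta_1(1+\|U\|)+o(1),$$
contrary to (3.2). Hence $\|\lambda s+bHs+\gamma(s)-f\|$ has a positive infimum. Since $\|b\|<\lambda$ and $\gamma$ is bounded, (2.3) applies. □

**Example 3.4.** Take $\gamma=-\sin$ and $\lambda=1$. There are square matrices $b$ of arbitrarily small norm, and affine functions $f$, for which the coercive system
$$u-\sin u+bHu=f$$
is not approximately solvable in $L^2$.

## 4. Nonexistence results for systems of hemivariational inequalities

A given integrand need not be differentiable, nor have an inflection point of the required kind. The next lemma produces one by averaging translates of its Clarke gradient.

**Lemma 4.1.** *Let $\alpha>0$ and $j:\mathbb R^m\to\mathbb R$. Suppose that:*

1. *$j$ is Lipschitz with constant $L$ and essentially smooth;*
2. *$j+\frac\alpha2|\cdot|^2$ is not convex.*

*Then there exist a unit vector $e\in\mathbb R^m$, a number $\lambda>\alpha$ and a function $\gamma$ with $|\gamma|\le L$, such that $(\gamma,\lambda)$ satisfies the hypotheses of Proposition 3.3 and the following holds. For every $\varepsilon>0$, there are $t_1,\dots,t_N\in\mathbb R^m$ and $\rho>0$ such that*
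$$\Big|\frac1N\sum_{l=1}^Ne\cdot\zeta_l-\gamma(s)\Big|\le\varepsilon(1+|s|) \tag{4.1}$$
*whenever $s\in\mathbb R$, $|w_l|\le\rho$ and $\zeta_l\in\partial j(t_l+se+w_l)$ for $l=1,\dots,N$.*

**Proof.** *Step 1: construction of $\gamma$.* Let $G$ be the centered Gaussian density on $\mathbb R^m$ with covariance $\tau^2I$, and put $\tilde j=j*G$. Pointwise limits of convex functions are convex, so we can fix $\tau$ small enough that $\tilde j+\frac\alpha2|\cdot|^2$ is not convex. Then, for some unit vector $e$,
$$\lambda:=-\inf_{\mathbb R^m}\partial_e^2\tilde j>\alpha.$$
This number is finite because $\partial_e^2\tilde j=(\partial_ej)*\partial_eG$ is bounded. Choose $\xi_n$ with $\partial_e^2\tilde j(\xi_n)\to-\lambda$, and put
$$\gamma_n(s)=\partial_e\tilde j(\xi_n+se)=\int_{\mathbb R^m}\partial_ej(\xi)\,G(\xi_n+se-\xi)\,d\xi.$$
The integral defines an entire function of $s$, bounded by $L\exp\big((\operatorname{Im}s)^2/(2\tau^2)\big)$. By Montel's theorem, we may assume that $\gamma_n$ converges locally uniformly to an entire function $\gamma$. On the real line,
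$$|\gamma|\le L,\qquad \gamma'\ge-\lambda,\qquad \gamma'(0)=-\lambda.$$
Thus $\psi(s)=\lambda s+\gamma(s)-\gamma(0)$ is real analytic, nondecreasing and unbounded. It is therefore strictly increasing. Since $\psi(0)=\psi'(0)=0$, its first nonzero Taylor coefficient at $0$ is positive and has odd order $k\ge3$. The hypotheses of Proposition 3.3 hold.

*Step 2: proof of (4.1).* Put $R=2L/\varepsilon$. For $|s|>R$ the inequality is automatic, because its left-hand side is at most $2L$. Fix $n$ with $|\gamma_n-\gamma|\le\varepsilon/4$ on $[-R,R]$, and let $\mu$ be the probability measure with density $G(\cdot-\xi_n)$. Define
$$\theta^+(\xi)=\max_{\zeta\in\partial j(\xi)}e\cdot\zeta,\qquad \theta^-(\xi)=\min_{\zeta\in\partial j(\xi)}e\cdot\zeta.$$
These bounded functions are upper and lower semicontinuous, respectively. By essential smoothness, both equal $\partial_ej$ almost everywhere. Hence
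$$\int\theta^\pm(t+se)\,d\mu(t)=\gamma_n(s)\quad\forall s\in\mathbb R.$$
The bounded $M$-Lipschitz functions
$$\theta_M^+(\xi)=\sup_{\xi'}\big(\theta^+(\xi')-M|\xi-\xi'|\big),\qquad \theta_M^-(\xi)=\inf_{\xi'}\big(\theta^-(\xi')+M|\xi-\xi'|\big)$$
converge monotonically to $\theta^\pm$ as $M\to\infty$. By dominated convergence and Dini's theorem, we can fix $M$ such that both integrals $\int\theta_M^\pm(t+se)\,d\mu(t)$ are within $\varepsilon/4$ of $\gamma_n(s)$ on $[-R,R]$.

The measure $\mu$ is a weak limit of measures of the form $\frac1N\sum_l\delta_{t_l}$. The corresponding integrals of $\theta_M^\pm(\cdot+se)$ are $M$-Lipschitz in $s$, so they converge uniformly on $[-R,R]$. We can therefore choose $t_1,\dots,t_N$ such that
$$\Big|\frac1N\sum_{l=1}^N\theta_M^\pm(t_l+se)-\gamma(s)\Big|\le\frac{3\varepsilon}4\quad\text{for }|s|\le R.$$
Take $\rho=\varepsilon/(4M)$. For $\zeta_l$ as in the statement,
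$$\theta_M^-(t_l+se)-\frac\varepsilon4\le e\cdot\zeta_l\le\theta_M^+(t_l+se)+\frac\varepsilon4.$$
Averaging over $l$ gives (4.1). □

We can now prove the main nonexistence result. The averaging in (4.1) is carried out by the linear operator, through a stiff coupling between copies of the unknown.

**Theorem 4.2.** *Let $\alpha>0$ and $j:\mathbb R^m\to\mathbb R$. Suppose that:*

1. *$j$ is Lipschitz and essentially smooth;*
2. *$j+\frac\alpha2|\cdot|^2$ is not convex.*

*Then there exist $n\ge1$, constant real $nm\times nm$ matrices $a$ and $b$ with $a$ symmetric, an affine $f:\mathbb T\to(\mathbb R^m)^n$ and $\delta>0$ with the following properties. The operator $A=a+bH$ is $\alpha$-strongly monotone, and*
$$\|Au+\zeta-f\|\ge\delta(1+\|u\|) \tag{4.2}$$
*for all $u,\zeta\in L^2(\mathbb T;(\mathbb R^m)^n)$ such that $\zeta_i\in\partial j(u_i)$ almost everywhere, $i=1,\dots,n$.*

**Proof.** Take $e,\lambda,\gamma$ from Lemma 4.1. Proposition 3.3 with $\beta=\lambda-\alpha$ gives an integer $d$, an $\alpha$-strongly monotone operator $A_0=\lambda I+b_0H$, an affine $f_0$ and $\delta_0>0$ such that
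$$\|A_0s+\gamma(s)-f_0\|\ge\delta_0(1+\|s\|)\quad\forall s\in L^2(\mathbb T;\mathbb R^d). \tag{4.3}$$
Let $t_1,\dots,t_N$ and $\rho$ correspond to $\varepsilon=\delta_0/(4\sqrt d)$ in Lemma 4.1.

Put $n=dN$, and index the factors of $(\mathbb R^m)^n$ by pairs $(i,l)$ with $i\le d$ and $l\le N$. Define $t\in(\mathbb R^m)^n$ and $B:\mathbb R^d\to(\mathbb R^m)^n$ by
$$t_{i,l}=t_l,\qquad (Bs)_{i,l}=s_ie.$$
Then $B^TB=NI$, and $P=I-N^{-1}BB^T$ is the orthogonal projection onto $\ker B^T$. For a number $\Lambda\ge\alpha$ to be fixed, set
$$A=N^{-1}BA_0B^T+\Lambda P,\qquad f=Bf_0+At.$$
These have the required form, and
$$\langle Au,u\rangle\ge\alpha N^{-1}\|B^Tu\|^2+\Lambda\|Pu\|^2\ge\alpha\|u\|^2.$$

Let $u,\zeta$ be as in the statement, and suppose that $r=Au+\zeta-f$ satisfies $\|r\|\le1$. Write $u=t+Bs+w$ with $w=P(u-t)$. Then
$$r=B(A_0s-f_0)+\Lambda w+\zeta.$$
Applying $P$ and $N^{-1}B^T$, we obtain
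$$\|w\|\le\frac{1+L\sqrt n}{\Lambda},\qquad N^{-1}B^Tr=A_0s+N^{-1}B^T\zeta-f_0. \tag{4.4}$$

The $i$-th component of $N^{-1}B^T\zeta$ is $\frac1N\sum_le\cdot\zeta_{i,l}$, where $\zeta_{i,l}\in\partial j(t_l+s_ie+w_{i,l})$. Thus (4.1) applies to every component at the points where $|w|\le\rho$. The remaining set has measure at most $\|w\|^2/\rho^2$, and on it $|N^{-1}B^T\zeta-\gamma(s)|\le2L\sqrt d$. Therefore
$$\|N^{-1}B^T\zeta-\gamma(s)\|\le\frac{\delta_0}4(1+\|s\|)+\frac{2L\sqrt d\,(1+L\sqrt n)}{\rho\Lambda}.$$
Fix $\Lambda$ so large that the last term is at most $\delta_0/4$. This choice does not depend on $u$ or $\zeta$. By (4.3) and (4.4),
$$\|r\|\ge\|N^{-1}B^Tr\|\ge\delta_0/2.$$

Hence $\|Au+\zeta-f\|\ge\min\{1,\delta_0/2\}$ for all admissible $u$ and $\zeta$. This norm is also at least $\alpha\|u\|-L\sqrt n-\|f\|$, so (2.3) gives (4.2). □

**Remark 4.3.** Inequality (4.2) persists, with $\delta/2$ in place of $\delta$, if $A$ and $f$ are each changed by at most $\delta/2$ in norm. Nonexistence therefore occurs on an open set of operators and loads.

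## 5. Existence results for quasi-hemivariational inequalities

The following characterization is our main result. Its sufficiency part is an application of the monotonicity method, as in [9,10], with a continuation argument to handle $h$ and the limiting case. Its essential content is the necessity of condition (1) for each individual integrand.

**Theorem 5.1.** *Let $E=L^2(\Omega;\mathbb R^m)$, let $\alpha>0$, and let $j:\mathbb R^m\to\mathbb R$ be Lipschitz and essentially smooth. The following conditions are equivalent:*

1. *the function $j+\frac\alpha2|\cdot|^2$ is convex;*
2. *(QHVI) has a solution for every continuous $\alpha$-strongly monotone $A:E\to E$, every continuous $h:E\to[0,1]$ and every $f\in E$;*
3. *(QHVI) with $h\equiv1$ is approximately solvable for every bounded linear $\alpha$-strongly monotone $A:E\to E$ and every $f\in E$.*

**Proof.** Clearly (2) implies (3).

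Suppose that (1) fails, and take the operator and load of Theorem 4.2. Identify $L^2(\mathbb T;(\mathbb R^m)^n)$ with $L^2(\mathbb T\times\{1,\dots,n\};\mathbb R^m)$. The spaces $\Omega$ and $\mathbb T\times\{1,\dots,n\}$ are nonatomic standard measure spaces of finite measure. Hence they are isomorphic modulo null sets, up to a constant factor in the measure. Composition with such an isomorphism is a multiple of a unitary operator, and it preserves the pointwise relation $\zeta\in\partial j(u)$. It transports (4.2) to $E$, with another positive constant $\delta$ and the same $\alpha$. By (2.1) and (2.2), condition (3) fails.

Suppose now that (1) holds, and let $A,h,f$ be as in (2). We use three standard facts about operators on a Hilbert space [23]:

- the sum of an everywhere defined continuous monotone operator and the subdifferential of a continuous convex function is maximal monotone;
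- a maximal monotone operator which is strongly monotone is surjective;
- the graph of a maximal monotone operator is sequentially closed for weak convergence of the points and strong convergence of the values.

The operator $\alpha I+\partial J$ is the subdifferential of the continuous convex function $J+\frac\alpha2\|\cdot\|^2$. Hence, for $0\le t\le1$,
$$A+t\partial J=(A-t\alpha I)+t(\alpha I+\partial J)$$
is maximal monotone. For $t<1$ it is strongly monotone with constant $(1-t)\alpha$. So, for $t<1$, there is a unique $u_t$ such that
$$Au_t+t\zeta_t=f\quad\text{for some }\zeta_t\in\partial J(u_t).$$
Put $L_0=L|\Omega|^{1/2}$, so that $\|\zeta_t\|\le L_0$. Strong monotonicity gives
$$\alpha\|u_t\|\le\|f-A0\|+L_0,\qquad (1-t)\alpha\|u_t-u_s\|\le L_0|t-s|.$$
Thus $t\mapsto u_t$ is bounded and continuous on $[0,1)$. If $h(u_t)=t$ for some $t<1$, then $u_t$ solves (QHVI).

Otherwise, since $h(u_0)\ge0$, continuity gives $h(u_t)>t$ for all $t<1$. Let $t\uparrow1$ along a sequence for which $u_t$ converges weakly to some $u$. Since
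$$f+(1-t)\zeta_t\in(A+\partial J)(u_t),$$
we have $f\in(A+\partial J)(u)$. Monotonicity of $A+\partial J$ now yields $\langle\zeta_t,u_t-u\rangle\ge0$, so $\langle Au_t-f,u_t-u\rangle\le0$. Consequently,
$$\alpha\|u_t-u\|^2\le\langle Au_t-Au,u_t-u\rangle\le\langle f-Au,u_t-u\rangle\to0.$$
It follows that $h(u)=1$, and $u$ solves (QHVI). □

**Remark 5.2.** Essential smoothness cannot simply be omitted. Let $m=1$, and let $j$ be a primitive of the indicator function of a measurable set which, like its complement, meets every interval in positive measure. Then $j'$ takes each of the values $0$ and $1$ on a dense set, so (1) fails for every $\alpha$. The functional $J$ has Gâteaux derivative zero at a dense set of simple functions. Hence $0\in\partial J(u)$ for every $u$, and the solution of $Au=f$ solves (QHVI).

Theorem 5.1 also shows that the monotonicity of the nonlinearity, assumed in the theory of Hammerstein equations without compactness [11], is necessary in the following sense.

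**Corollary 5.3.** *Let $g:\mathbb R\to\mathbb R$ be bounded and continuous. The mapping $u\mapsto u+Kg(u)$ has dense range in $L^2(\Omega)$ for every bounded monotone linear operator $K$ if and only if $g$ is nondecreasing.*

**Proof.** Let $j$ be a primitive of $g$, so that $\partial J(u)=\{g(u)\}$.

Suppose that $g$ is nondecreasing. For $\varepsilon>0$, the operator $A=(K+\varepsilon I)^{-1}$ is strongly monotone. Given $f$, Theorem 5.1 provides $u$ with $Au+g(u)=Af$. Then $u+Kg(u)-f=-\varepsilon g(u)$, whose norm tends to zero with $\varepsilon$.

If $g$ is not nondecreasing, then $j+\frac\alpha2|\cdot|^2$ is not convex for some $\alpha>0$. Theorem 5.1 gives a bounded linear strongly monotone $A$, a load $f$ and $\delta>0$ such that $\|Au+g(u)-f\|\ge\delta$ for all $u$. The operator $K=A^{-1}$ is monotone, and $\|u+Kg(u)-Kf\|\ge\delta/\|A\|$ for all $u$. □

For the integrands of Theorem 5.1, any existence theorem beyond the smallness condition must therefore use more about the operator than strong monotonicity. We give one such theorem, in which $A$ need not have a potential. Its estimate is an analogue of the area bound for holomorphic discs with Lagrangian boundary conditions [24]. For a function $u$ on $\mathbb T$, put $[u]^2=\sum_k|k||\hat u(k)|^2$, and let $W^{1/2,2}$ be the space of those $u\in L^2$ with $[u]<\infty$.

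**Theorem 5.4.** *Let $E=L^2(\mathbb T;\mathbb R^m)$, let $j:\mathbb R^m\to\mathbb R$ be Lipschitz, and let $h:E\to[0,1]$ be continuous. Suppose that:*

1. *$A:E\to E$ is bounded, linear and $\alpha$-strongly monotone;*
2. *$\widehat{Au}(k)=M(k)\hat u(k)$ for some complex matrices $M(k)$;*
3. *there are $\beta\ge0$ and a fixed choice of sign such that $\pm\operatorname{Im}(\xi^*M(k)\xi)\ge\beta|\xi|^2$ for all $k\ge1$ and $\xi\in\mathbb C^m$.*

*Then (QHVI) is approximately solvable for every $f\in E$. If $\beta>0$ and $f\in W^{1/2,2}$, it has a solution.*

**Proof.** Suppose first that $\beta>0$ and $f\in W^{1/2,2}$. Let $E_N$ be the space of trigonometric polynomials in $E$ of degree at most $N$. Let $j_N$ be the convolution of $j$ with a smooth probability density supported in $\{|\xi|\le1/N\}$. Since $|\nabla j_N|\le L$, Brouwer's theorem gives $u_N\in E_N$ such that $\|u_N\|\le(L+\|f\|)/\alpha$ and
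$$\langle Au_N-f,v\rangle+h(u_N)\langle\nabla j_N(u_N),v\rangle=0\quad\forall v\in E_N. \tag{5.1}$$

Take for $v$ the angular derivative $u_N'$. The second term vanishes, because $\nabla j_N(u_N)\cdot u_N'$ is the derivative of a periodic function. Also,
$$\langle Au_N,u_N'\rangle=2\sum_{k\ge1}k\operatorname{Im}\big(\hat u_N(k)^*M(k)\hat u_N(k)\big).$$
Therefore $\beta[u_N]^2\le|\langle f,u_N'\rangle|\le[f][u_N]$. The sequence is bounded in $W^{1/2,2}$, so a subsequence converges strongly in $E$ to some $u$.

By Fatou's lemma applied to difference quotients,
$$\langle\nabla j_N(u_N),v\rangle\le\sup_{\xi\in\mathbb R^m,\ |\xi|\le1/N}J^0(u_N-\xi;v).$$
Using the upper semicontinuity of $J^0$ and the continuity of $h$ in (5.1), we obtain the inequality in (QHVI) for every trigonometric polynomial $v$. By density it holds for all $v\in E$. The solution satisfies $\|u\|\le(L+\|f\|)/\alpha$.

In the general case, let $\varepsilon>0$ and choose a smooth $f_\varepsilon$ with $\|f-f_\varepsilon\|\le\varepsilon$. The operator $A\mp\varepsilon H$ is $\alpha$-strongly monotone and satisfies (3) with $\beta=\varepsilon$. By the first part, the problem with this operator and the load $f_\varepsilon$ has a solution. By (2.2), this is an $\varepsilon'$-solution of the original problem, where
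$$\varepsilon'=\varepsilon+\varepsilon(L+\|f\|+\varepsilon)/\alpha.\qquad\square$$

Theorem 5.4 applies to a strongly monotone operator $a+bH$ whenever $a$ is symmetric and $b+b^T$ is semidefinite. In particular, it applies to every single equation of this form. The use of systems in Theorem 4.2 is thus unavoidable, and there $b+b^T$ must be indefinite. We have not determined the least possible size of these systems, nor whether Theorem 3.1 holds with two unknown functions.

We close by returning to the two approaches discussed in [6, Section 5]. Let $j$ be any Lipschitz, essentially smooth integrand violating condition (1) of Theorem 5.1, and let $A$ and $f$ be data for which condition (3) of that theorem fails. The bifunctions considered in [6] are then
$$\Phi_1(u,v)=\langle Av-f,v-u\rangle+J^0(u;v-u),\qquad \Phi_2(u,v)=\langle Au-f,v-u\rangle+J^0(u;v-u),$$
and $\Phi_2\le\Phi_1$. Neither has a minorant satisfying the hypotheses of Theorem 2.1. Indeed, such a minorant would give, for every $\varepsilon>0$, a point $u$ with $\Phi_1(u,v)\ge-\varepsilon\|v-u\|$ for all $v$. Taking $v=u+tw$, dividing by $t$ and letting $t\downarrow0$ would show that $u$ is an $\varepsilon$-solution.

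The second approach uses a multivalued mapping whose fixed points are the solutions. For these data it has no fixed point, so no choice of auxiliary functions can satisfy the Caristi-type theorem quoted there. Hence, for this class of integrands, neither approach can cover all $\alpha$-strongly monotone linear operators unless $j+\frac\alpha2|\cdot|^2$ is convex. When it is convex, Theorem 5.1 already provides exact solutions.
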